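\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{Extended Justified Representation with Optimal Proportionality Degree:\\
A Faster Algorithm and Succinct Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study approval-based elections with $n$ voters, $m$ candidates and $k$ seats.
Local search on the PAV score finds a committee that satisfies extended justified
representation (EJR) and has the optimal proportionality degree $\ell-1$. It uses
$O(k^2\log k)$ swaps, each found by a pass over the ballots. We obtain the same
guarantees, including EJR+, from a new potential function, and improve the
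complexity in two ways. First, if the ballots contain $E$ approvals, a
deterministic algorithm needs $O(n+m+Ek\log(k+1))$ arithmetic and logarithm
operations, which saves a factor of $k$. Second, the problem remains solvable in
polynomial time when $k$, the multiplicities of ballots and the multiplicities of
candidates are all written in binary. These two results do not give core
stability. For party-approval elections with individually listed voters, we also
compute a core committee in polynomial time when $k$ is written in binary.
\end{abstract}

\maketitle

\section{Introduction}

In approval-based committee voting, each of $n$ voters names the candidates she
finds acceptable, and $k$ of the $m$ candidates must be elected
(see~\cite{LS23} for a survey). A group of at least $\ell n/k$ voters who agree on
$\ell$ candidates has a natural claim to $\ell$ seats. \emph{Extended justified
representation (EJR)}~\cite{ABC17} asks that some member of such a group approve
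$\ell$ winners, and \emph{EJR+}~\cite{BP23} strengthens this requirement. The
\emph{proportionality degree}~\cite{SF17,Sko21} measures how many winners the
members approve on average. The best degree that can be guaranteed independently
of $k$ is $\ell-1$~\cite{AEH18}.

Aziz and Huang~\cite{AH17} showed that an EJR committee can be found in time
$O(n^2mk^4\ln k)$. Their algorithm, MaxSwapPAV, performs swaps that raise the
score of Proportional Approval Voting (PAV) by a noticeable amount. With a larger
threshold, $O(k^2\log k)$ swaps suffice and the outcome has degree
$\ell-1$~\cite{SLES17,AEH18}; it also satisfies EJR+~\cite{BP23}. A suitable swap
can be found by adding the best candidate and removing the weakest one
(compare~\cite{HKP23}). If the ballots contain $E\le nm$ approvals, the total is
$O(Ek^2\log k)$ operations. We are not aware of a better published bound for
achieving degree $\ell-1$.

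Later work has gone in two directions. Greedy rules such as the Method of Equal
Shares~\cite{PS20} and the Greedy Justified Candidate Rule~\cite{BP23} reach EJR+
after at most $k$ selections. However, the degree that follows from EJR is only
$(\ell-1)/2$~\cite{SF17}, and that of Equal Shares is indeed about
$\ell/2$~\cite{LS23}. In the other direction, Becker, Greger and
Peters~\cite{BGP26} compute a committee in the \emph{core} in polynomial time.
Their committees also satisfy EJR+ and have degree $\ell-1$. Their algorithm is
again a swap search, and it evaluates its objective by linear programming.

For all these algorithms, the bound on the number of steps is polynomial in $k$.
This is only pseudo-polynomial when an election is given \emph{succinctly}, by
its distinct ballots and its types of candidates, with all counts in binary.
Succinct input is natural in approval-based apportionment~\cite{BGPSW24}, where a
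type is a party, and whenever the seats are small units of time or money. The
closest result that we know of computes a core committee for at most five
weighted voters by rounding a fractional solution~\cite{BGP26b}.

\paragraph{Contributions}
We compute committees with the following property: every nonempty group $X$ of
voters who approve a common unelected candidate has average satisfaction greater
than $k|X|/n-1$. The property implies EJR, EJR+ and degree $\ell-1$. We give
deterministic algorithms that achieve it
\begin{itemize}
\item with $O(n+m+Ek\log(k+1))$ arithmetic and logarithm operations on numbers of
$O(\log(nm))$ bits (Theorem~\ref{thm:explicit}); and
\item in time polynomial in $r$, $\tau$, $\log n$ and $\log m$, for a succinct
election with $r$ distinct ballots and $\tau$ candidate types
(Theorem~\ref{thm:succinct}).
\end{itemize}
The gain over the greedy rules lies in the degree; we claim no speed-up if only
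EJR+ is wanted. Neither theorem guarantees the core. We obtain the core with $k$
in binary only for party-approval elections whose voters are listed individually
(Proposition~\ref{prop:core}). This extends the algorithm of Brill et
al.~\cite{BGPSW24}, whose bound is polynomial in $k$.

Both theorems rest on a replacement for the PAV score that we call the
\emph{factorial score}. Each winner is sponsored by a subset of its supporters,
and a voter is charged only for the winners she sponsors. Deleting an underfunded
winner raises the score by an amount per sponsor that does not depend on how many
winners she already has. The corresponding gain in PAV score shrinks as her
satisfaction grows.

Several ingredients come from elsewhere. The factorial score has the form of a
Rosenthal potential~\cite{Ros73}, with candidates as players and voters as
resources. The count that bounds the committee size is the marginal-contribution
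argument for PAV~\cite{ABC17,AH17}. Baychkov~\cite{Bay26} runs a PAV search with
separate thresholds for insertions and deletions. Peters, Vaish and
Yadav~\cite{PVY26} start a PAV search from a rounded fractional solution in order
to obtain efficiency guarantees.

\section{Approval Elections and Proportionality Guarantees}

An election consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, a
ballot $A_i\subseteq C$ for each voter $i$, and an integer $k$ with
$1\le k\le m$. A \emph{committee} is a set of $k$ candidates. The
\emph{satisfaction} of voter $i$ with $W\subseteq C$ is $u_i(W)=|A_i\cap W|$. A
group $X\subseteq N$ is \emph{$\ell$-cohesive} if $|X|\ge\ell n/k$ and
$|\bigcap_{i\in X}A_i|\ge\ell$, where $\ell$ is a positive integer.

An \emph{explicit} election lists all ballots, and we put $E=\sum_i|A_i|$. In a
\emph{succinct} election the candidates are divided into $\tau$ \emph{types}, and
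candidates of one type have the same supporters. The input gives the number
$\mu_d$ of candidates of each type $d$, a list of $r$ ballots as sets of types,
the number of voters casting each ballot, and $k$. All numbers are in binary. The
output is the number of winners of each type.

\begin{definition}[EJR and EJR+]
A set $W$ satisfies \emph{EJR} if every $\ell$-cohesive group contains a voter $i$
with $u_i(W)\ge\ell$. It satisfies \emph{EJR+} if the same conclusion holds for
every group of at least $\ell n/k$ voters who approve a common candidate outside
$W$.
\end{definition}

\begin{definition}[Proportionality degree]
A set $W$ has \emph{degree $\ell-1$} if, for every $\ell$, each $\ell$-cohesive
group has average satisfaction at least $\ell-1$.
\end{definition}

Our target is a strict, unrounded form of the $(\ell-1)$-representativeness
of~\cite{BP23}.

\begin{definition}[Strict representativeness]
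A set $W$ is \emph{strictly representative} if, for every $c\in C\setminus W$ and
every nonempty group $X$ of voters who approve $c$,
\[
\frac1{|X|}\sum_{i\in X}u_i(W)>\frac{k|X|}{n}-1 .
\]
\end{definition}

This property implies EJR+, because an average above $\ell-1$ requires a member
with satisfaction at least $\ell$. It also implies EJR and degree $\ell-1$: either
all common candidates of an $\ell$-cohesive group are elected, or the inequality
applies to the group. Finally, it passes to supersets. So it suffices to find a
strictly representative set of \emph{at most} $k$ candidates.

\section{Factorial Score and Moves}

To treat both kinds of input together, we work with \emph{blocks} of voters. A
block is a single voter in an explicit election, and it is the set of voters
casting one listed ballot in a succinct election. A block $i$ with $n_i$ voters
has \emph{weight} $w_i=n_ik/n$. Blocks that approve no candidate are ignored, so
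$\sum_iw_i\le k$. Let $N_c$ be the set of blocks approving $c$, and let
$w(S)=\sum_{i\in S}w_i$.

An \emph{assignment} $\calS=(S_c)_{c\in C}$ gives each candidate $c$ a set
$S_c\subseteq N_c$ of \emph{sponsors}. Its winners are
$W(\calS)=\{c:S_c\ne\emptyset\}$, and there may be any number of them. The
\emph{load} of block $i$ is $v_i=|\{c:i\in S_c\}|$, which is at most
$u_i(W(\calS))$. Let $h(x)=x\ln x$, with $h(0)=0$. The \emph{factorial score} is
\[
\Phi(\calS)=\sum_{c\in C}h\bigl(w(S_c)\bigr)-\sum_i w_i\ln(v_i!).
\]
We write $\Phi^*$ for its maximum over all assignments, and
$\gap(\calS)=\Phi^*-\Phi(\calS)$.

Fix \emph{allowances} $\sigma_i>0$ with $\sum_i\sigma_i\le1/2$. For an integer
$v\ge1$, let $p_i(v)$ be $(w_i+\sigma_i)/v$ rounded up to a multiple of
$1/(4nm)$. The rounding only serves to keep the numbers short. We use two moves.
\begin{itemize}
\item An \emph{insertion} takes a candidate $c$ with $S_c=\emptyset$ and a nonempty
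set $S\subseteq N_c$ with
\begin{equation}\label{eq:ins}
\sum_{i\in S}w_i(v_i+1)\le w(S)^2,
\end{equation}
and sets $S_c=S$.
\item A \emph{deletion} takes a winner $c$ with
\begin{equation}\label{eq:del}
\sum_{i\in S_c}p_i(v_i)<1,
\end{equation}
and sets $S_c=\emptyset$.
\end{itemize}

The first lemma shows that few sponsor sets need to be examined. Given real
numbers $(a_i)_{i\in U}$, a \emph{threshold set} is a possibly empty set of the
form $\{i\in U:a_i\le t\}$.

\begin{lemma}\label{lem:threshold}
Let $U$ be a set of blocks and let $f$ be convex on $[0,\infty)$ with $f(0)=0$.
For $y\in\prod_{i\in U}[0,w_i]$ put $F(y)=f(\sum_iy_i)-\sum_ia_iy_i$, and for
$S\subseteq U$ put $F(S)=f(w(S))-\sum_{i\in S}a_iw_i$. Then $F$ is maximized by a
threshold set. Moreover, if $F(y)\ge0$ for some $y\ne0$, then $F(S)\ge0$ for some
nonempty threshold set $S$.
\end{lemma}

\begin{proof}
Let $\emptyset=T_0\subsetneq T_1\subsetneq\dots\subsetneq T_q=U$ be the threshold
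sets. Let $g(s)$ be the minimum of $\sum_ia_iy_i$ subject to $\sum_iy_i=s$. It is
attained by filling the coordinates in increasing order of $a_i$. Hence $g$ is
linear on each interval $[w(T_{j-1}),w(T_j)]$. On this interval $f-g$ is convex,
with endpoint values $F(T_{j-1})$ and $F(T_j)$. So for every $y\ne0$ there are
$j\ge1$ and $\lambda\in(0,1]$ with
\[
F(y)\le(1-\lambda)F(T_{j-1})+\lambda F(T_j).
\]
This proves the first claim. If $F(y)\ge0$, then $F(T_j)\ge0$ or $F(T_{j-1})>0$.
In the latter case $T_{j-1}\neq\emptyset$, since $F(\emptyset)=0$.
\end{proof}

\begin{lemma}\label{lem:stable}
If no deletion is possible, then $|W(\calS)|\le k$. If no insertion is possible
with a set of the form $\{i\in N_c:v_i\le t\}$, then $W(\calS)$ is strictly
representative.
\end{lemma}

\begin{proof}
If no deletion is possible, then
\[
|W(\calS)|\le\sum_{c}\sum_{i\in S_c}p_i(v_i)
=\sum_{i:v_i>0}v_i\,p_i(v_i)
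\le\sum_i\Bigl(w_i+\sigma_i+\frac{v_i}{4nm}\Bigr)\le k+\frac34 .
\]
For the second claim, suppose that a candidate $c\notin W(\calS)$ and a group $X$
violate strict representativeness. Let $y_i$ be $k/n$ times the number of members
of $X$ in block $i$. Loads do not exceed satisfactions, so
$\sum_iy_i(v_i+1)\le(\sum_iy_i)^2$. Lemma~\ref{lem:threshold} with $U=N_c$,
$f(x)=x^2$ and $a_i=v_i+1$ gives a nonempty threshold set
satisfying~\eqref{eq:ins}.
\end{proof}

We next bound the effect of a move on the score. What matters later is that the
bound for a deletion does not involve the loads.

\begin{lemma}\label{lem:moves}
An insertion does not lower $\Phi$, and the inserted set has weight at least $1$.
Deleting a winner with sponsor set $S$ raises $\Phi$ by at least
$\frac12\sum_{i\in S}\min\{w_i,\sigma_i\}$.
\end{lemma}

\begin{proof}
Write $s=w(S)$, and let $v$ be the loads before the move. We use
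$\ln x\ge1-1/x$. An insertion changes $\Phi$ by
\begin{equation}\label{eq:gain}
\sum_{i\in S}w_i\ln\frac{s}{v_i+1}\ \ge\ s-\frac1s\sum_{i\in S}w_i(v_i+1)\ \ge\ 0 .
\end{equation}
Also, \eqref{eq:ins} gives $s\le s^2$, so $s\ge1$.

For a deletion put $b_i=w_i+\sigma_i$. By~\eqref{eq:del} we have
$\sum_{i\in S}b_i/v_i<1$. The change in $\Phi$ is
\begin{align*}
\sum_{i\in S}w_i\ln\frac{v_i}{s}
&=\sum_{i\in S}w_i\ln\frac{b_i}{w_i}+\sum_{i\in S}w_i\ln\frac{v_iw_i}{s\,b_i}\\
&\ge\sum_{i\in S}w_i\ln\frac{b_i}{w_i}+s-s\sum_{i\in S}\frac{b_i}{v_i}
\ \ge\ \sum_{i\in S}w_i\ln\Bigl(1+\frac{\sigma_i}{w_i}\Bigr).
\end{align*}
The claim follows from $\ln(1+x)\ge\frac12\min\{1,x\}$ for $x\ge0$.
\end{proof}

In particular, a maximizer of $\Phi$ admits no deletion, so it has at most $k$
winners. Since $h(x)\le k^2$ on $[0,k]$, it follows that
\begin{equation}\label{eq:max}
\Phi^*\le k^3 .
\end{equation}

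\section{FactorialAV}

The two moves suggest the following procedure, which can start from any
assignment.
\begin{quote}
Settle: If a deletion is possible, perform one. Otherwise perform an insertion
with a set of the form $\{i\in N_c:v_i\le t\}$. Stop when neither is possible.
\end{quote}
By Lemma~\ref{lem:moves} there are finitely many deletions, and at most $m$
insertions can occur in a row. So Settle terminates. Its cost depends on the gap
of the starting assignment, which we therefore reduce first.

In this section the election is explicit, so every weight is $k/n$. A candidate
with fewer than $n/k$ supporters cannot witness a violation of strict
representativeness, because $k|X|/n-1<0$ for all groups of its supporters. We set
such candidates aside. If at most $k$ candidates remain, we elect all of them and
fill the other seats arbitrarily. So assume that $m'>k$ candidates remain.
Assignments, and the maximum $\Phi^*$, now refer to these candidates only. Let
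$d_i$ be the number of them on ballot $i$, ignore the voters with $d_i=0$, and put
\[
E'=\sum_id_i,\qquad \sigma_i=\frac{d_i}{2E'} .
\]
We have $k<m'\le E'\le E$. Since $d_i\le m'$ and $E'\ge m'n/k$, we also have
\begin{equation}\label{eq:sigma}
\sigma_i\le w_i .
\end{equation}

A \emph{reassignment} replaces one set $S_c$ by any subset of $N_c$, possibly the
empty set or $S_c$ itself. Algorithm~\ref{alg:main} makes nearly best
reassignments for a fixed number of rounds and then calls Settle.

\begin{algorithm}[ht]
\caption{FactorialAV}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE An explicit election, prepared as above.
\ENSURE A committee.
\STATE $S_c\leftarrow\emptyset$ for every remaining candidate $c$.
\FOR{$\lceil4k\ln k\rceil$ rounds}
\STATE Apply a reassignment whose change in $\Phi$ is within $1$ of the largest.
\STATE Perform deletions until none is possible.
\ENDFOR
\STATE Run Settle.
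\RETURN $W(\calS)$, completed arbitrarily to $k$ candidates.
\end{algorithmic}
\end{algorithm}

The next lemma shows that these rounds suffice.

\begin{lemma}\label{lem:start}
If $|W(\calS)|\le k$, then some reassignment changes $\Phi$ by at least
$(\gap(\calS)-k)/(2k)$. Consequently, FactorialAV calls Settle on an assignment
with gap at most $4k$.
\end{lemma}

\begin{proof}
If $\gap(\calS)\le k$, the reassignment that changes nothing will do. Otherwise
let $\calS^*$ maximize $\Phi$, with loads $v^*$. Let $\delta_c$ be the change in
$\Phi(\calS)$ when $S_c$ alone is replaced by $S^*_c$. Both assignments have at
most $k$ winners, so at most $2k$ of the numbers $\delta_c$ are nonzero. Put
\[
\alpha_i=|\{c:i\in S_c^*\setminus S_c\}|,\qquad
\beta_i=|\{c:i\in S_c\setminus S_c^*\}|,
\]
and $R=\sum_c\bigl(h(w(S^*_c))-h(w(S_c))\bigr)$. Then $\beta_i\le v_i$ and
$v^*_i-v_i=\alpha_i-\beta_i$. Omitting the terms in $\beta_i$ when $v_i=0$, we
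have
\[
\sum_c\delta_c=R-\sum_iw_i\bigl(\alpha_i\ln(v_i+1)-\beta_i\ln v_i\bigr).
\]
For all nonnegative integers $a,b$ we have $\ln(a!)-\ln(b!)\ge(a-b)\ln(b+1)$.
Therefore
\begin{align*}
\gap(\calS)&\le R-\sum_iw_i(\alpha_i-\beta_i)\ln(v_i+1)\\
&=\sum_c\delta_c+\sum_iw_i\beta_i\ln\Bigl(1+\frac1{v_i}\Bigr)
\ \le\ \sum_c\delta_c+k .
\end{align*}
This proves the first claim.

By Lemma~\ref{lem:stable}, every round starts with at most $k$ winners. Deletions
only reduce the gap. So if a round takes the gap from $g$ to $g'$, then
$g'\le g-(g-k)/(2k)+1$, that is,
\[
g'-3k\le\Bigl(1-\frac1{2k}\Bigr)(g-3k).
\]
The empty assignment has score $0$, so its gap is at most $k^3$
by~\eqref{eq:max}. After the last round the gap is at most
$3k+e^{-2\ln k}k^3=4k$.
\end{proof}

\begin{proposition}\label{prop:correct}
FactorialAV returns a strictly representative committee.
\end{proposition}

\begin{proof}
When Settle stops, Lemma~\ref{lem:stable} shows that there are at most $k$ winners
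and that no remaining candidate witnesses a violation. The candidates set aside
witness none either, and completing the committee preserves the property.
\end{proof}

We count operations on numbers of $O(\log(nm))$ bits. Evaluating a logarithm to
this precision counts as one operation. Counting bit operations instead costs a
further factor polylogarithmic in $nm$.

\begin{proposition}\label{prop:time}
FactorialAV can be implemented with $O(n+m+Ek\log(k+1))$ operations.
\end{proposition}

\begin{proof}
The preparation and the final completion take $O(n+m+E)$ operations.

\emph{The rounds.} Let $v_i^{-c}$ be the load of $i$ when $c$ is disregarded. The
best new sponsor set for $c$ maximizes
$h(w(S))-\sum_{i\in S}w_i\ln(v_i^{-c}+1)$. By Lemma~\ref{lem:threshold} it suffices
to try the threshold sets of the values $v_i^{-c}$. These values are at most $k$,
so one bucket sort orders the supporters of all candidates, and running sums give
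all the changes in $O(E')$ operations. If every logarithm is computed to within
$1/(8k)$, then every change is known to within $1/2$, as required. Each round
creates at most one winner, so there are no more deletions than rounds, and each
is found in $O(E')$ operations. The rounds thus cost $O(E'k\log(k+1))$.

\emph{The total size of the moves of Settle.} Call $\sum_{i\in S}d_i$ the
\emph{size} of a move with sponsor set $S$. By Lemma~\ref{lem:moves}
and~\eqref{eq:sigma}, a deletion raises $\Phi$ by at least its size divided by
$4E'$. No move lowers $\Phi$, and the initial gap is at most $4k$. Hence the
deletions have total size at most $16kE'$. An inserted set is either deleted
later, or is one of at most $k$ final sets, each of size at most $E'$. So all
moves together have size at most $33kE'$.

\emph{The cost of a move.} We show that a move costs $O(\log(k+1))$ times its size.
Insertions happen only when there are at most $k$ winners, so loads never exceed
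$k+1$. For each candidate $c$ and each $t\in\{0,\dots,k+1\}$, let $a_{c,t}$ be the
number of voters $i\in N_c$ with $v_i\le t$, and let $s_{c,t}$ be the sum of
$v_i+1$ over them. Put
\[
Q_{c,t}=\begin{cases}n\,s_{c,t}-k\,a_{c,t}^2&\text{if }a_{c,t}>0,\\
1&\text{otherwise.}\end{cases}
\]
Settle can insert a loser $c$ exactly when $\min_tQ_{c,t}\le0$. For every $c$ we
store
\begin{itemize}
\item the numbers $a_{c,t}$ in an array;
\item the numbers $Q_{c,t}$ in a segment tree that supports addition on an
interval and reports a minimum;
\item the supporters in linked lists by load, with the nonempty lists in a
balanced search tree; and
\item the left-hand side of~\eqref{eq:del}.
\end{itemize}
We also keep lists of the candidates that can be deleted or inserted. Building all
this takes $O(E'k\log(k+1))$ operations, since $m'\le E'$.

Suppose that $v_i$ rises from $t$ to $t+1$, and that $i$ approves $c$. Then
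$a_{c,t}$ falls by $1$, $s_{c,t}$ falls by $t+1$, and $s_{c,t'}$ rises by $1$ for
every $t'>t$. The other counts and sums are unchanged. So the data of $c$ is
updated in $O(\log(k+1))$ operations, and a fall in $v_i$ is symmetric. A move with
set $S$ causes $\sum_{i\in S}d_i$ such updates, and $S$ itself can be listed within
the same bound. Hence Settle costs $O(E'k\log(k+1))$.
\end{proof}

Together, the two propositions give our first theorem.

\begin{theorem}\label{thm:explicit}
For every explicit election, a strictly representative committee can be computed
deterministically with $O(n+m+Ek\log(k+1))$ arithmetic and logarithm operations on
$O(\log(nm))$-bit numbers. The committee satisfies EJR and EJR+ and has degree
$\ell-1$.
\end{theorem}

\section{Succinct FactorialAV}

In a succinct election we can afford neither $k$ rounds nor a gap of order $k$. We
therefore start Settle from a rounded solution of a concave program. Throughout
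this section $\sigma_i=1/(2r)$. An assignment is stored by recording, for each
type, the sponsor sets that occur and how often they occur. ``Polynomial'' means
polynomial in $r$, $\tau$, $\log n$ and $\log m$.

We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item If a set function $f$ is supermodular and $f(\emptyset)=0$, then its
Lov\'asz extension $y\mapsto\int_0^\infty f(\{i:y_i>s\})\,ds$ is concave and
positively homogeneous on the nonnegative orthant~\cite{Lov83}.
\item Let $f$ be concave and $K$-Lipschitz on a nonempty polytope given by rational
inequalities, and suppose that $f$ can be evaluated to $p$ bits in time polynomial
in $p$ and the length of the input and the argument. Then the ellipsoid method
finds a rational point of the polytope with value within $\eta$ of the maximum, in
time polynomial in the input length, $\log K$ and
$\log(1/\eta)$~\cite{GLS88}.
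\item At a rational argument $x\ge1$, the function $\ln\Gamma$ and its derivative
can be evaluated to $p$ bits in time polynomial in $p$ and the length of $x$, by
Stirling's series~\cite{BZ10}.
\end{enumerate}
Put $\Lambda(v)=\ln\Gamma(v+1)$, which equals $\ln(v!)$ at integers. For $v\ge0$,
\begin{equation}\label{eq:gamma}
\Lambda'(v)\le\ln(v+1),\qquad
0<\Lambda''(v)=\sum_{j\ge1}\frac1{(v+j)^2}\le\frac2{v+1}.
\end{equation}

\begin{lemma}\label{lem:round}
In a succinct election, one can compute in polynomial time an assignment with gap
at most $3r\tau^2$ in which every nonempty sponsor set has weight at least $1$.
\end{lemma}

\begin{proof}
\emph{The relaxation.} For each type $d$ and each block $i$ approving it, take a
variable $y_{d,i}\in[0,\mu_d]$. It stands for the number of candidates of type $d$
that $i$ sponsors. Put $v_i(y)=\sum_dy_{d,i}$ and
\begin{align*}
L(y_d)&=\int_0^\infty h\bigl(w(\{i:y_{d,i}>s\})\bigr)\,ds,\\
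\widehat\Phi(y)&=\sum_dL(y_d)-\sum_iw_i\Lambda(v_i(y)).
\end{align*}
Since $h$ is convex, $S\mapsto h(w(S))$ is supermodular. So $\widehat\Phi$ is
concave by (F1) and~\eqref{eq:gamma}.

An integral $y$ defines an assignment of score $\widehat\Phi(y)$, in which the
$j$-th candidate of type $d$ has sponsors $\{i:y_{d,i}\ge j\}$. It uses at most $r$
distinct nonempty sets per type. Conversely, given an assignment $\calS$, let $y_d$
be the sum of the indicator vectors of its sponsor sets of type $d$. A concave,
positively homogeneous function is superadditive, so
$\widehat\Phi(y)\ge\Phi(\calS)$. Hence $\max\widehat\Phi\ge\Phi^*$.

The integral defining $L$ is a sum of at most $r$ terms, found by sorting. The
Lipschitz constant of $\widehat\Phi$ is bounded by a polynomial in $r,\tau,k$ and
$\log m$. By (F2) and (F3) we can thus find a rational $y$ with
$\widehat\Phi(y)\ge\Phi^*-1$.

\emph{Raising small loads.} For each block with $v_i(y)+1<w_i$, increase its
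variables until $v_i(y)+1=w_i$ or all of them reach their upper bounds. This does
not lower $\widehat\Phi$. Indeed, increasing $y_{d,i}$ by $\delta$ adds $i$ to the
level sets on an interval of length $\delta$. By convexity of $h$, this raises
$L(y_d)$ by at least $\delta h(w_i)=\delta w_i\ln w_i$. By~\eqref{eq:gamma}, it
raises $w_i\Lambda(v_i)$ by at most the same amount. Afterwards, each block either
has only integral variables or satisfies $w_i\le v_i(y)+1$.

\emph{Rounding.} We round the types one after another. To round type $d$, consider
replacing every $y_{d,i}$ by $y^\theta_{d,i}=\lceil y_{d,i}-\theta\rceil$, with one
common $\theta$ uniform in $[0,1)$. Integral variables do not change. Every other
variable moves to a neighbouring integer, keeps its mean, and has variance at most
$1/4$. Moreover,
\[
L(y_d^\theta)=\sum_{j\ge0}h\bigl(w(\{i:y_{d,i}>j+\theta\})\bigr),
\]
so the mean of $L(y^\theta_d)$ is $L(y_d)$.

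Consider a block $i$ whose variable is not integral, and let $v$ be its current
load. Earlier roundings have lowered this load by less than $\tau$, so
\[
w_i\le v+1+\tau\le(\tau+1)(v+1).
\]
Every $t\ge\max\{0,v-1\}$ satisfies $t+1\ge(v+1)/2$, and hence
$\Lambda''(t)\le4/(v+1)$. By Taylor's theorem, the expected increase of
$w_i\Lambda(v_i)$ is at most
\[
w_i\cdot\frac12\cdot\frac4{v+1}\cdot\frac14\le\frac{\tau+1}2\le\tau .
\]
So some $\theta$ lowers $\widehat\Phi$ by at most $r\tau$. There are at most $r+1$
different vectors $y_d^\theta$, and we choose one whose value is within $1$ of the
best. After all types are rounded, the gap is at most
$1+\tau(r\tau+1)\le3r\tau^2$.

Finally, empty all sponsor sets of weight less than $1$. Emptying one such set $S$
changes $\Phi$ by $\sum_{i\in S}w_i\ln(v_i/w(S))\ge0$, so emptying them all at once
does not increase the gap.
\end{proof}

\begin{proposition}\label{prop:steps}
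Started from the assignment of Lemma~\ref{lem:round}, Settle stops after
$O(r^5\tau^4)$ moves.
\end{proposition}

\begin{proof}
Put $G=3r\tau^2$. By Lemma~\ref{lem:moves}, the gap stays at most $G$ and every
nonempty sponsor set has weight at least $1$. Such a set contains a block with
$w_i\ge1/r$. So each deletion raises $\Phi$ by at least $1/(4r)$, and there are at
most $4rG$ deletions.

Now consider a run of consecutive insertions. If $S$ is inserted at loads $v$,
then~\eqref{eq:ins} and the Cauchy--Schwarz inequality give
\[
\sum_{i\in S}\frac{w_i}{v_i+1}\ge\frac{w(S)^2}{\sum_{i\in S}w_i(v_i+1)}\ge1 .
\]
Charge the insertion to a block $i\in S$ with $w_i/(v_i+1)\ge1/r$.

Suppose that block $i$ is charged $j+1$ times in the run. Let the last of these
insertions give the set $S$ to candidate $c$ at loads $v$. Let $v^0$ be the loads
at the start of the run. Then $v^0\le v$ coordinatewise and $v_i^0\le v_i-j$.
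Candidate $c$ had no sponsors at the start of the run. By~\eqref{eq:gain}, giving
it the set $S$ at that time would have raised $\Phi$ by
\[
\sum_{i'\in S}w_{i'}\ln\frac{w(S)}{v^0_{i'}+1}
\ \ge\ w_i\ln\frac{v_i+1}{v^0_i+1}
\ \ge\ \frac{w_i\,j}{v_i+1}\ \ge\ \frac jr .
\]
Since the gap was at most $G$, we get $j\le rG$. A run therefore has at most
$r(rG+1)$ insertions. There are at most $4rG+1$ runs, so the number of moves is
$O(r^3G^2)=O(r^5\tau^4)$.
\end{proof}

\begin{theorem}\label{thm:succinct}
For every succinct election with $r$ ballots and $\tau$ candidate types, a strictly
representative committee can be computed deterministically in time polynomial in
$r$, $\tau$, $\log n$ and $\log m$. The committee satisfies EJR and EJR+ and has
degree $\ell-1$.
\end{theorem}

\begin{proof}
Run Settle from the assignment of Lemma~\ref{lem:round}. Initially there are at
most $r\tau$ distinct pairs of a type and a nonempty sponsor set, and each move
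creates at most one more. A move is found by testing~\eqref{eq:del} for each pair,
and~\eqref{eq:ins} for at most $r$ threshold sets of each type that has an
unelected candidate. These tests compare rationals of polynomial length. By
Proposition~\ref{prop:steps} the total time is polynomial. By
Lemma~\ref{lem:stable} the result is strictly representative and has at most $k$
winners. The remaining seats are filled type by type.
\end{proof}

\section{The Core in Party-Approval Elections}

A committee $W$ is in the \emph{core} if there are no nonempty $X\subseteq N$ and
$T\subseteq C$ with $|T|\le k|X|/n$ and $u_i(T)>u_i(W)$ for all $i\in X$. In a
\emph{party-approval} election, every type has at least $k$ candidates. Here the
plan of the previous section also works with the PAV score, if we accept a running
time polynomial in $n$ in place of $\log n$.

\begin{proposition}\label{prop:core}
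In a party-approval election with $n$ voters and $\tau$ types, a core committee can
be computed in time polynomial in $n$, $\tau$ and $\log k$.
\end{proposition}

\begin{proof}
For $y\in\mathbb{R}_{\ge0}^\tau$, let $u_i(y)$ be the sum of $y_d$ over the types
approved by voter $i$. Only voters with nonempty ballots are considered below. Let
$N_d$ be the set of supporters of type $d$. Put
\[
H(u)=\sum_{j\ge1}\Bigl(\frac1j-\frac1{j+u}\Bigr),\qquad P(y)=\sum_iH(u_i(y)).
\]
At integral points $P$ is the PAV score. The function $H$ is concave, differs from
$\Lambda'$ by a constant, and satisfies $H'(u)\ge1/(u+1)$, $uH'(u)\le1$ and
$u^2|H''(u)|\le1$.

We first recall the argument of~\cite{BGPSW24}. Suppose that a committee $x$
satisfies
\begin{equation}\label{eq:bpi}
\sum_{i\in N_d}\frac1{u_i(x)+1}<\frac nk\qquad\text{for every type }d .
\end{equation}
If all members of a nonempty group $X$ prefer $T$, then
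$|X|\le\sum_iu_i(T)/(u_i(x)+1)<|T|n/k$. So $x$ is in the core. If~\eqref{eq:bpi}
fails for $d$, then giving $d$ an extra seat raises $P$ by at least $n/k$. The
marginal contributions of the $k+1$ seats sum to at most $n$. Removing the weakest
seat therefore completes a swap that gains at least $n/(k(k+1))$.

If $k<2n(\tau+1)$, start anywhere; $O(k^2\log(k+1))$ swaps suffice. Otherwise
consider the maximum of $P$ over $y\ge0$ with $\sum_dy_d=k$. At a maximizer, there
is a $\lambda$ with $\sum_{i\in N_d}H'(u_i)\le\lambda$ for all $d$, with equality
when $y_d>0$. Thus $k\lambda=\sum_iu_iH'(u_i)\le n$, and so $u_i\ge k/n-1$ for all
$i$. We may therefore add these inequalities as constraints. By (F2) and (F3), we
find a rational $y$ that satisfies them and is within $1/k^2$ of the maximum.

Let $Y_d=y_1+\dots+y_d$, and for $\theta$ uniform in $[0,1)$ put
$x_d=\lceil Y_d-\theta\rceil-\lceil Y_{d-1}-\theta\rceil$. This is a committee with
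mean $y$ and $|x_d-y_d|<1$. On the segment between $y$ and $x$, all satisfactions
are at least $k/n-1-\tau\ge k/(2n)$. By Taylor's theorem, the expected loss in $P$
is at most
\[
n\cdot\frac{\tau^2}2\cdot\Bigl(\frac{2n}k\Bigr)^2=\frac{2n^3\tau^2}{k^2}.
\]
There are at most $\tau+1$ outcomes, and we choose one within $1/k^2$ of the best.
Its score is within $(2n^3\tau^2+2)/k^2$ of that of any better committee.
Hence~\eqref{eq:bpi} holds after $O(n^2\tau^2)$ swaps, each of which is found in
polynomial time.
\end{proof}

\section{Discussion}

We have shown that EJR+ and the optimal proportionality degree can be obtained
together a factor of $k$ faster than by the known analysis of PAV local search, and
in polynomial time for succinct elections. Table~\ref{tab:rules} compares the
algorithms.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Algorithm & Guarantee & Bound on the cost\\
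\midrule
MaxSwapPAV~\cite{AH17} & EJR & $O(n^2mk^4\ln k)$\\
PAV local search~\cite{AEH18} & EJR+, degree $\ell-1$ & $O(Ek^2\log k)$\\
Equal Shares~\cite{PS20} & EJR+, degree $\approx\ell/2$ & $\mathrm{poly}(n,m)$\\
Harmonic entropy~\cite{BGP26} & core, EJR+, degree $\ell-1$ & $\mathrm{poly}(n,m)$\\
\midrule
Theorem~\ref{thm:explicit} & EJR+, degree $\ell-1$ & $O(Ek\log k)$\\
Theorem~\ref{thm:succinct} & EJR+, degree $\ell-1$ &
$\mathrm{poly}(r,\tau,\log n,\log m)$\\
\bottomrule
\end{tabular}
\caption{Algorithms for proportional committees, for $k\ge2$. The last row takes
succinct input and the others take explicit input. Additive terms $O(n+m)$ are
omitted.}
\label{tab:rules}
\end{table}

Proposition~\ref{prop:core} indicates why a new score was useful. Its proof needs
all satisfactions to lie within a polynomial factor of $k$, so that the rounding
loss and the gain of a swap are both of order $1/k^2$. Binary voter counts allow
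satisfactions of exponentially different sizes, and then these two bounds no longer
match. For the factorial score, Lemmas~\ref{lem:moves} and~\ref{lem:round} bound
both quantities independently of the loads.

The price is that we control the arithmetic mean of the numbers $u_i+1$ in a group,
whereas~\eqref{eq:bpi} controls their harmonic mean. We leave open whether a core
committee can be found within the bounds of Theorem~\ref{thm:explicit} or
Theorem~\ref{thm:succinct}.

Finally, the allowances use the slack between $k$ and $k+1$ seats, so our analysis
does not extend to the Droop quota $n/(k+1)$. At that quota, satisfying the
analogue of~\eqref{eq:bpi} is PLS-complete even for explicit
elections~\cite{NT26}.

\begin{thebibliography}{99}

\bibitem{ABC17}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2):461--485, 2017.

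\bibitem{AEH18}
H.~Aziz, E.~Elkind, S.~Huang, M.~Lackner, L.~S\'anchez-Fern\'andez, and P.~Skowron.
On the complexity of extended and proportional justified representation.
In \emph{Proc.\ AAAI}, 2018.

\bibitem{AH17}
H.~Aziz and S.~Huang.
A polynomial-time algorithm to achieve extended justified representation.
arXiv:1703.10415, 2017.

\bibitem{Bay26}
A.~Baychkov.
Beyond the limits of welfarism: An affordable proportional approval voting rule.
arXiv:2611.33521, 2026.

\bibitem{BGP26b}
P.~Becker, M.~Greger, and D.~Peters.
Core existence in approval-based committee elections with up to seven voter types.
arXiv:2605.06194, 2026.

\bibitem{BGP26}
P.~Becker, M.~Greger, and D.~Peters.
Existence of the core in approval-based committee elections.
arXiv:2609.11912, 2026.

\bibitem{BZ10}
R.~P.~Brent and P.~Zimmermann.
\emph{Modern Computer Arithmetic}. Cambridge University Press, 2010.

\bibitem{BGPSW24}
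M.~Brill, P.~G\"olz, D.~Peters, U.~Schmidt-Kraepelin, and K.~Wilker.
Approval-based apportionment.
\emph{Mathematical Programming}, 203, 2024.

\bibitem{BP23}
M.~Brill and J.~Peters.
Robust and verifiable proportionality axioms for multiwinner voting.
In \emph{Proc.\ EC}, 2023.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HKP23}
D.~Halpern, G.~Kehne, A.~D.~Procaccia, J.~Tucker-Foltz, and M.~W\"uthrich.
Representation with incomplete votes.
In \emph{Proc.\ AAAI}, 2023.

\bibitem{LS23}
M.~Lackner and P.~Skowron.
\emph{Multi-Winner Voting with Approval Preferences}. Springer, 2023.

\bibitem{Lov83}
L.~Lov\'asz.
Submodular functions and convexity.
In \emph{Mathematical Programming: The State of the Art}, pages 235--257.
Springer, 1983.

\bibitem{NT26}
T.~Y.~Neoh and N.~Teh.
On the complexity of the Droop core+ and local search proportional approval voting.
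arXiv:2612.20810, 2026.

\bibitem{PS20}
D.~Peters and P.~Skowron.
Proportionality and the limits of welfarism.
In \emph{Proc.\ EC}, 2020.

\bibitem{PVY26}
D.~Peters, R.~Vaish, and J.~Yadav.
Finding representative and approximately efficient committees.
arXiv:2609.07554, 2026.

\bibitem{Ros73}
R.~W.~Rosenthal.
A class of games possessing pure-strategy Nash equilibria.
\emph{International Journal of Game Theory}, 2:65--67, 1973.

\bibitem{SF17}
L.~S\'anchez-Fern\'andez, E.~Elkind, M.~Lackner, N.~Fern\'andez, J.~A.~Fisteus,
P.~Basanta~Val, and P.~Skowron.
Proportional justified representation.
In \emph{Proc.\ AAAI}, 2017.

\bibitem{Sko21}
P.~Skowron.
Proportionality degree of multiwinner rules.
In \emph{Proc.\ EC}, 2021.

\bibitem{SLES17}
P.~Skowron, M.~Lackner, E.~Elkind, and L.~S\'anchez-Fern\'andez.
Optimal average satisfaction and extended justified representation in polynomial
time. arXiv:1704.00293, 2017.

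\end{thebibliography}

\end{document}
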